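# Dynamic Regret of Optimal Margin Distribution Learning by a Single Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic optimal margin distribution machine of Zhang, Zhao, and Jin (2020) has dynamic regret $\widetilde O(\sqrt{TV_T})$, where $V_T$ is the function variation. The known proof reduces dynamic regret to static regret on each epoch, estimates the drift of the epoch's best decision, and imports two regret theorems. In this paper, we prove the same bound for the same algorithm by summing one inequality over the rounds. The proof uses a potential that is a maximum over all comparators, so no comparator has to be chosen or tracked. It needs no static regret bound, no drift argument within epochs, no Hoeffding lemma, and no smoothness. It also holds for every learning rate, which extends the range of the theorem from $V_T\ge1$ to $V_T\ge1/T$.

## Introduction

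Margin theory relates the generalization of a classifier to the whole distribution of its margins (Gao and Zhou 2013). The optimal margin distribution machine (ODM) turns this principle into a strongly convex objective (Zhang and Zhou 2019). Zhang, Zhao, and Jin (2020), hereafter ZZJ, carried it to changing environments. Their dynamic ODM combines periodically restarted gradient learners by exponential weights, and their main theorem bounds its dynamic regret by $\widetilde O(\sqrt{TV_T})$.[^1]

Their proof is the simplest one we know for this theorem. It follows the reduction of Besbes, Gur, and Zeevi (2015), which splits the regret on each epoch into a static regret and the cost of keeping the comparator fixed. Zhang et al. (2018) use the same reduction to reach this rate with strongly adaptive methods. Direct arguments exist for other algorithms, but they require smooth losses (Kalhan et al. 2021; Zhao and Zhang 2021; Wan, Zhang, and Song 2023) or exact minimization of the previous loss (Jadbabaie et al. 2015). Recent simplifications for curved losses (Wang et al. 2026; Wang, Zhao, and Zhou 2026) concern other algorithms and bounds in terms of path-length.

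In this paper, we show that the reduction can be dropped. The usual inequality for one gradient step holds for all comparators at once, and we maximize over the comparator *before* summing over time. The resulting potential depends on the loss only through its values, so the definition of $V_T$ directly bounds how much it can rise when the loss changes. A one-line estimate for the weights then makes the regret of the whole algorithm telescope.

The next two sections fix the setting and recall the method. The analysis follows, together with a comparison with earlier arguments and a supplement on constant step sizes. The last section concludes.

[^1]: Here $O(\cdot)$ hides constants depending on the parameters of the losses, and $\widetilde O(\cdot)$ also hides powers of $\log T$.

## Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{0,a\}$. Norms are Euclidean, logarithms are natural unless a base is shown, and $\Pi$ is the projection onto a nonempty closed convex set $\mathcal W\subseteq\mathbb R^n$.

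### Margin Distribution

For parameters $\lambda,\mu>0$ and $\theta\in[0,1)$, the regularized ODM loss of an instance $\boldsymbol x_t$ with label $y_t\in\{1,-1\}$ is

$$
f_t(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+\lambda\,\frac{[1-\theta-y_t\boldsymbol w^\top\boldsymbol x_t]_+^2+\mu[y_t\boldsymbol w^\top\boldsymbol x_t-1-\theta]_+^2}{(1-\theta)^2}. \tag{1}
$$

The main proof does not use this formula. It uses only the three hypotheses of ZZJ: for all $\boldsymbol w,\boldsymbol u\in\mathcal W$, we have $|f_t(\boldsymbol w)|\le C$, $\|\nabla f_t(\boldsymbol w)\|\le G$, and

$$
f_t(\boldsymbol u)\ge f_t(\boldsymbol w)+\nabla f_t(\boldsymbol w)^\top(\boldsymbol u-\boldsymbol w)+\frac\alpha2\|\boldsymbol u-\boldsymbol w\|^2 . \tag{2}
$$

Here $\alpha>0$, and $\nabla f_t$ may be a subgradient. The ODM loss has $\alpha=1$.

These hypotheses make $f_t$ Lipschitz. Adding Eqn. (2) to its copy with $\boldsymbol u,\boldsymbol w$ exchanged shows that $\mathcal W$ has diameter at most $2G/\alpha$, so all extrema below are attained. In particular, although ZZJ write their update on $\mathbb R^n$, their hypotheses must be read on a bounded set containing the iterates and the minimizers. That reading is the special case of our setting in which the projection is inactive.

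### Dynamic Environments

Define the *gap* $h_t(\boldsymbol w)=f_t(\boldsymbol w)-\min_{\mathcal W}f_t$, which lies in $[0,2C]$. The dynamic regret of decisions $\boldsymbol w_1,\dots,\boldsymbol w_T$ and the function variation are

$$
\text{D-Regret}_T=\sum_{t\in[T]}h_t(\boldsymbol w_t),\qquad V_T=\sum_{t\in[T]}v_t,\qquad v_t=\sup_{\boldsymbol w\in\mathcal W}|f_{t+1}(\boldsymbol w)-f_t(\boldsymbol w)|,
$$

where $f_{T+1}$ is any further loss satisfying the hypotheses, for example $f_T$. The minimum value moves by at most $v_t$ in one round, so $|h_{t+1}-h_t|\le2v_t$ on $\mathcal W$.

## The Method

This section restates the algorithm of ZZJ.

### Candidate Learner

Candidate $i$ has an epoch size $\Delta_i>0$ and restarts every $\lceil\Delta_i\rceil$ rounds. Let $s_t^i=1+((t-1)\bmod\lceil\Delta_i\rceil)$ be the position of round $t$ in its epoch. When $s_t^i=1$, the decision $\boldsymbol w_t^i\in\mathcal W$ is arbitrary, so our bounds hold for every outcome of a random initialization. Within an epoch,

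$$
\boldsymbol w_{t+1}^i=\Pi\Big(\boldsymbol w_t^i-\frac{1}{\alpha s_t^i}\nabla f_t(\boldsymbol w_t^i)\Big).
$$

This is the step size required by the bound of Hazan, Agarwal, and Kale (2007) that ZZJ invoke. Their pseudo-code displays an unspecified step size $\eta$, so we also treat a constant $\eta$ after the main theorem.

### Dynamic ODM

There are $N$ candidates with $\Delta_i=2^{i-1}/\sqrt{2C}$, where $2\le N=O(\log T)$. Given a learning rate $\epsilon>0$ and initial weights $\beta_1^i=1/N$, the decision and the next weights are

$$
\boldsymbol w_t=\sum_{i\in[N]}\beta_t^i\boldsymbol w_t^i,\qquad
\beta_{t+1}^i=\frac{\beta_t^i\exp(-\epsilon f_t(\boldsymbol w_t^i))}{\sum_{k\in[N]}\beta_t^k\exp(-\epsilon f_t(\boldsymbol w_t^k))}.
$$

## Theoretical Analysis

The first subsection contains the entire proof of the main theorem. The second is supplementary.

### Dynamic Regret

Define the potential

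$$
\Phi_t(\boldsymbol w)=\max_{\boldsymbol u\in\mathcal W}\Big\{\frac\alpha2\|\boldsymbol w-\boldsymbol u\|^2-h_t(\boldsymbol u)\Big\}.
$$

Since $h_t$ vanishes somewhere and $|h_{t+1}-h_t|\le2v_t$, we have

$$
\Phi_t\ge0\qquad\text{and}\qquad\Phi_{t+1}\le\Phi_t+2v_t. \tag{3}
$$

The first lemma charges the gap of a candidate to this potential.

**Lemma 1.** *Let $\boldsymbol w\in\mathcal W$, $s\ge1$, and $\boldsymbol w^+=\Pi(\boldsymbol w-\nabla f_t(\boldsymbol w)/(\alpha s))$. Then*

$$
h_t(\boldsymbol w)\le(s-1)\Phi_t(\boldsymbol w)-s\,\Phi_t(\boldsymbol w^+)+\frac{G^2}{2\alpha s}.
$$

*Proof.* Projection does not increase the distance to any $\boldsymbol u\in\mathcal W$. Expanding the square and then applying Eqn. (2) gives

$$
\begin{aligned}
\frac{\alpha s}2\|\boldsymbol w^+-\boldsymbol u\|^2
&\le\frac{\alpha s}2\|\boldsymbol w-\boldsymbol u\|^2+\nabla f_t(\boldsymbol w)^\top(\boldsymbol u-\boldsymbol w)+\frac{G^2}{2\alpha s}\\
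&\le\frac{\alpha(s-1)}2\|\boldsymbol w-\boldsymbol u\|^2+h_t(\boldsymbol u)-h_t(\boldsymbol w)+\frac{G^2}{2\alpha s}.
\end{aligned}
$$

Subtract $s\,h_t(\boldsymbol u)$ from both sides and maximize over $\boldsymbol u$. □

The second lemma compares the combined decision with any one candidate.

**Lemma 2.** *For every $t\in[T]$ and $j\in[N]$,*

$$
\frac{h_t(\boldsymbol w_t)}{1+2C\epsilon}\le h_t(\boldsymbol w_t^j)+\frac1\epsilon\log\frac{\beta_{t+1}^j}{\beta_t^j}.
$$

*Proof.* Put $a_i=\epsilon h_t(\boldsymbol w_t^i)\in[0,2C\epsilon]$ and $Z=\sum_i\beta_t^ie^{-a_i}$. Shifting $f_t$ by a constant does not change the weights, so $\beta_{t+1}^j=\beta_t^je^{-a_j}/Z$. Using $e^x\ge1+x$ twice and then the convexity of $h_t$,

$$
a_j+\log\frac{\beta_{t+1}^j}{\beta_t^j}=-\log Z\ge1-Z\ge\sum_{i\in[N]}\beta_t^i\frac{a_i}{1+a_i}\ge\frac{\epsilon\,h_t(\boldsymbol w_t)}{1+2C\epsilon}.\qquad\square
$$

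Adding the two lemmas and summing over the rounds yields the main theorem.

**Theorem 1.** *For every $\epsilon>0$ and $j\in[N]$, dynamic ODM satisfies*

$$
\text{D-Regret}_T\le(1+2C\epsilon)\left(\frac{\log N}\epsilon+\frac{G^2}{2\alpha}\Big\lceil\frac T{\Delta_j}\Big\rceil H_j+2\Delta_jV_T\right), \tag{4}
$$

*where $H_j=1+\log\min\{\lceil\Delta_j\rceil,T\}$. Suppose that $\Delta^\star/2\le\Delta_j\le\Delta^\star$, where $\Delta^\star=\sqrt{T/V_T}$. Then*

$$
\text{D-Regret}_T=\widetilde O(\sqrt{TV_T})
$$

*in each of the following cases:*

*(a) $\epsilon=\sqrt{(8\log N)/T}$, as chosen by ZZJ, and $V_T\ge1$;*

*(b) $\epsilon=1/(2C)$ and $V_T\ge1/T$.*

*Proof.* Write $s_t=s_t^j$ and $P_t=(s_t-1)\Phi_t(\boldsymbol w_t^j)$. Let $\boldsymbol w^+$ be the point of Lemma 1 for $\boldsymbol w=\boldsymbol w_t^j$ and $s=s_t$. At a restart, $P_{t+1}=0$. Otherwise, $P_{t+1}=s_t\Phi_{t+1}(\boldsymbol w^+)$ and $s_t\le\lceil\Delta_j\rceil-1\le\Delta_j$. In both cases Eqn. (3) gives $P_{t+1}\le s_t\Phi_t(\boldsymbol w^+)+2\Delta_jv_t$. The two lemmas therefore give

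$$
\frac{h_t(\boldsymbol w_t)}{1+2C\epsilon}\le P_t-P_{t+1}+\frac1\epsilon\log\frac{\beta_{t+1}^j}{\beta_t^j}+\frac{G^2}{2\alpha s_t}+2\Delta_jv_t.
$$

Sum over $t\in[T]$. Since $P_1=0\le P_{T+1}$, $\beta_{T+1}^j/\beta_1^j\le N$, and $\sum_t1/s_t\le\lceil T/\Delta_j\rceil H_j$, we obtain Eqn. (4).

The condition on $\Delta_j$ gives $\lceil T/\Delta_j\rceil\le2\sqrt{TV_T}+1$ and $\Delta_jV_T\le\sqrt{TV_T}$. In both (a) and (b), $\epsilon=O(1)$ and $TV_T\ge1$. The remaining term $(\log N)/\epsilon$ equals $\sqrt{(T\log N)/8}$ in case (a) and $2C\log N$ in case (b). □

A suitable $\Delta_j$ exists whenever $\Delta_N\ge\Delta^\star$. Indeed, $V_T\le2CT$ implies $\Delta_1\le\Delta^\star$, and we take the largest $\Delta_j\le\Delta^\star$. ZZJ ensure this by setting $N=\lceil\frac12\log_2(2CT/V_T)\rceil+1$. For $V_T\ge1/T$ one can instead take the least $N\ge2$ with $\Delta_N\ge T$, and then no parameter depends on $V_T$.

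**Strength of the statement.** Case (a) is Theorem 1 of ZZJ. Their proof ends by absorbing a term of order $\sqrt{T\log N}$ into $\widetilde O(\sqrt{TV_T})$, so it implicitly uses the normalization $V_T\ge1$ of Besbes, Gur, and Zeevi (2015). For smaller $V_T$, Eqn. (4) has an additive term of the same order as theirs. Case (b) reduces this term to $O(\log N)$. The threshold $1/T$ cannot be lowered beyond logarithmic factors, because the first round can cost a constant however small $V_T$ is.

**Comparison with the earlier proof.** The two proofs share the expansion of a squared distance, the tracking of one weight, a harmonic sum, and the substitution of $\Delta_j$. The other steps change as follows.

| Step in the proof of ZZJ | Counterpart here |
|---|---|
| Split the regret of each epoch at its best fixed decision | None |
| Apply the static regret theorem of Hazan, Agarwal, and Kale (2007) on each epoch | One gradient step (Lemma 1) |
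| Bound the drift by comparing the minimizers of the epoch, of its first round, and of the current round | Eqn. (3), immediate from the definition |
| Apply Theorem 2.2 of Cesa-Bianchi and Lugosi (2006), which rests on Hoeffding's lemma | $e^x\ge1+x$ (Lemma 2) |

Hoeffding's lemma is unnecessary because dynamic regret is a sum of nonnegative gaps. It is therefore enough to match the best candidate up to a constant factor.

**Origin of the ingredients.** The display in the proof of Lemma 1 is the standard gradient-step estimate, as in Hazan, Agarwal, and Kale (2007). For ODM,

$$
\Phi_t(\boldsymbol w)=\min_{\mathcal W}f_t+\tfrac12\|\boldsymbol w\|^2+\phi_t^*(-\boldsymbol w),
$$

where $\phi_t^*$ is the conjugate over $\mathcal W$ of the second term in Eqn. (1). Thus $\Phi_t$ is a Fenchel dual suboptimality, and Lemma 1 is a form of the dual progress inequality that Bach (2015) proves for a fixed objective. Dual progress also underlies the static regret analysis of Kakade and Shalev-Shwartz (2008). Optimizing over the reference point to obtain a potential resembles the use of the Moreau envelope by Davis and Drusvyatskiy (2019).

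Zhao and Zhang (2021) and Wan, Zhang, and Song (2023) telescope *primal* progress against $V_T$, which is where they need smoothness. Lemma 2 is the classical multiplicative estimate for exponential weights (Littlestone and Warmuth 1994; Freund and Schapire 1997), applied to the gaps. Our contribution is the observation that the dual potential is equally stable under function variation and so replaces the reduction to static regret.

### Constant Step Sizes

We now take the displayed update of ZZJ literally, with a constant step size and no projection: $\boldsymbol w^+=\boldsymbol w-\eta\nabla f_t(\boldsymbol w)$. The sign is the one in their derivation; the plus sign in their Algorithm 1 is a misprint. The static regret theorem they cite does not cover this version. However, the ODM loss has an $L$-Lipschitz gradient with

$$
L=1+\frac{2\lambda\max\{1,\mu\}}{(1-\theta)^2}\max_t\|\boldsymbol x_t\|^2,
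$$

so the loss itself can serve as the potential, as in Zhao and Zhang (2021).

**Theorem 2.** *Let the losses be given by Eqn. (1). Suppose the restarted candidates use a constant step size $0<\eta\le1/L$ without projection, and their iterates lie in $\mathcal W$. Then for every $\epsilon>0$ and $j\in[N]$,*

$$
\text{D-Regret}_T\le(1+2C\epsilon)\left(\frac{\log N}\epsilon+\frac{C\lceil T/\Delta_j\rceil+V_T}\eta\right).
$$

*Proof.* Minimizing the right side of Eqn. (2) over $\boldsymbol u\in\mathbb R^n$, with $\alpha=1$, gives $h_t(\boldsymbol w)\le\|\nabla f_t(\boldsymbol w)\|^2/2$. By smoothness,

$$
f_t(\boldsymbol w)-f_t(\boldsymbol w^+)\ge\eta\Big(1-\frac{\eta L}2\Big)\|\nabla f_t(\boldsymbol w)\|^2\ge\eta\,h_t(\boldsymbol w).
$$

ODM losses are nonnegative, so along an epoch $\mathcal E$ of candidate $j$ the left side sums to at most $C+\sum_{t\in\mathcal E}v_t$. Add over the epochs and combine with the sum of Lemma 2 over $t$. □

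Since $V_T\le\sqrt{2CTV_T}$, both cases of Theorem 1 follow for this version as well, for fixed $\eta$. With $\Delta_N\ge T$ and $\epsilon=1/(2C)$, the bound improves to $O(\log N+V_T)$. This is consistent with the $\Omega(\sqrt{TV_T})$ lower bound of Besbes, Gur, and Zeevi (2015), which concerns noisy gradients.

Finally, Lemma 1 makes no reference to epochs, so it also applies to candidates that never restart. Using a grid of step sizes, as in Zhang, Lu, and Zhou (2018), removes the logarithmic factors without assuming smoothness.

**Corollary 1.** *Assume only the three hypotheses in the Preliminaries. Let candidate $i$ run projected gradient descent with step size $1/(\alpha2^{i-1})$ and no restarts. With $N=\lceil\log_2T\rceil+1$ and $\epsilon=1/(2C)$, the dynamic regret is $O(\sqrt{T(1+V_T)})$.*

*Proof.* For $s=2^{j-1}$, Lemma 1 and Eqn. (3) give

$$
h_t(\boldsymbol w_t^j)\le s\big(\Phi_t(\boldsymbol w_t^j)-\Phi_{t+1}(\boldsymbol w_{t+1}^j)\big)+2sv_t+\frac{G^2}{2\alpha s}.
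$$

The diameter bound gives $\Phi_1\le2G^2/\alpha$ on $\mathcal W$. Summing together with Lemma 2,

$$
\text{D-Regret}_T\le4C\log N+4s\Big(\frac{G^2}\alpha+V_T\Big)+\frac{G^2T}{\alpha s}.
$$

Take the least $j$ with $s\ge\sqrt{T/(1+V_T)}$. Since $1+V_T\le(1+2C)T$, this $s$ is within a constant factor of $\sqrt{T/(1+V_T)}$. □

For smooth losses, bounds of this order without logarithms were already known (Wan, Zhang, and Song 2023).

## Conclusions

The regret bound of dynamic ODM follows from two one-round inequalities and one telescoping sum. Maximizing over the comparator removes the reduction to static regret, and working with nonnegative gaps removes Hoeffding's lemma. The proof keeps the original algorithm and hypotheses and covers a wider range of $V_T$. A natural next question is whether a similar potential handles exp-concave losses, whose curvature changes direction from round to round.

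## References

Bach, F. 2015. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization* 25(1):115–129.

Besbes, O.; Gur, Y.; and Zeevi, A. 2015. Non-stationary stochastic optimization. *Operations Research* 63(5):1227–1244.

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Davis, D., and Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29(1):207–239.

Freund, Y., and Schapire, R. E. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55(1):119–139.

Gao, W., and Zhou, Z.-H. 2013. On the doubt about margin explanation of boosting. *Artificial Intelligence* 203:1–18.

Hazan, E.; Agarwal, A.; and Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69(2-3):169–192.

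Jadbabaie, A.; Rakhlin, A.; Shahrampour, S.; and Sridharan, K. 2015. Online optimization: Competing with dynamic comparators. In *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*.

Kakade, S. M., and Shalev-Shwartz, S. 2008. Mind the duality gap: Logarithmic regret algorithms for online optimization. In *Advances in Neural Information Processing Systems*.

Kalhan, D. S., et al. 2021. Dynamic online learning via Frank-Wolfe algorithm. *IEEE Transactions on Signal Processing* 69.

Littlestone, N., and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation* 108(2):212–261.

Wan, Y.; Zhang, L.; and Song, M. 2023. Improved dynamic regret for online Frank-Wolfe. In *Proceedings of the 36th Conference on Learning Theory*.

Wang, Y.; Yang, W.; Yang, S.; Jiang, W.; Wan, Y.; and Zhang, L. 2026. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968.

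Wang, Y.-H.; Zhao, P.; and Zhou, Z.-H. 2026. On the relation between interval regret and dynamic regret. arXiv:2609.34423.

Zhang, L.; Lu, S.; and Zhou, Z.-H. 2018. Adaptive online learning in dynamic environments. In *Advances in Neural Information Processing Systems*.

Zhang, L.; Yang, T.; Jin, R.; and Zhou, Z.-H. 2018. Dynamic regret of strongly adaptive methods. In *Proceedings of the 35th International Conference on Machine Learning*.

Zhang, T.; Zhao, P.; and Jin, H. 2020. Optimal margin distribution learning in dynamic environments. In *Proceedings of the 34th AAAI Conference on Artificial Intelligence*.

Zhang, T., and Zhou, Z.-H. 2019. Optimal margin distribution machine. *IEEE Transactions on Knowledge and Data Engineering*.

Zhao, P., and Zhang, L. 2021. Improved analysis for dynamic regret of strongly convex and smooth functions. In *Proceedings of the 3rd Conference on Learning for Dynamics and Control*.
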